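# Statistical Estimation of an Ergodic Markov Chain in Ornstein's Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a single trajectory must be for a Markov chain to be learned as a process. The loss is Ornstein's distance $\bar d$, the least rate of disagreement between coupled sample paths. For $d$ states and pseudo-spectral gap $\gamma_{\mathsf{ps}}$, the minimax sample complexity is of order $d^2/(\gamma_{\mathsf{ps}}\varepsilon^2)$, without logarithmic factors. On any countable state space, we show that the $\bar d$-distance between two chains equals the largest total variation distance between their two-time marginals, up to a factor $\log t_{\mathrm{mix}}$ that cannot be improved. This gives a polynomial-time logarithmic approximation of $\bar d$. It also gives a sample-optimal polynomial-time estimator that loses only $O(\eta\log t_{\mathrm{mix}})$ when a fraction $\eta$ of the trajectory is corrupted, whereas the counting estimator can lose order $\eta\,t_{\mathrm{mix}}$. A variant tolerates insertions and deletions.

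## 1 Introduction

Wolfer and Kontorovich (2021) bounded the trajectory length needed to estimate two one-step descriptions of a Markov chain: its kernel $M$, in the operator infinity norm, and its matrix of doublet frequencies $Q=\operatorname{diag}(\pi)M$, in total variation (TV).

Either object determines the chain, but not stably. A fitted chain is usually run for many steps, and its one-step error can then be multiplied by the mixing time. Used as black boxes, their bounds require at least order $d^2t_{\mathrm{mix}}^2/\varepsilon^2$ observations to control long runs to precision $\varepsilon$.

The classical measure of closeness for long runs is the $\bar d$-distance of Ornstein (1973). Two processes are within $\varepsilon$ in $\bar d$ if they can be run side by side so as to disagree at most a fraction $\varepsilon$ of the time. For stationary processes, the joint law of any $k$ observations, however far apart, is then correct to within $k\varepsilon$. The distance is an optimal transport cost between laws of infinite sequences, and even for Markov chains the optimal coupling need not be Markov (Ellis, 1976).

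**Our contributions.** We determine the minimax sample complexity of estimating a finite-state chain in $\bar d$, up to universal constants. It does not involve the minimum stationary probability.

Our main structural result is that $\bar d$ is controlled by doublet frequencies, provided they are taken at the lags $1,2,4,\dots,t_{\mathrm{mix}}$. The resulting two-sided bound loses a factor $\log t_{\mathrm{mix}}$ and does not depend on the number of states. For every model, it reduces estimation of the process to TV estimation of logarithmically many bivariate distributions.

The proof is constructive. It yields an estimator for countable state spaces that remains accurate when the data are adversarially corrupted, or are only approximately Markov.

## 2 Definitions and notation

The state space $\Omega$ is countable, and $d=|\Omega|$ when it is finite. For a vector or a matrix, $\|\cdot\|$ is the TV norm, that is, half the sum of the absolute values of the entries. The letter $c$ denotes a positive universal constant whose value may change.

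A kernel $M$ is *ergodic* if it is irreducible, aperiodic and positive recurrent. Its stationary distribution is $\pi$. Its mixing time and Dobrushin coefficient are
$$t_{\mathrm{mix}}=\min\{t\ge1:\sup_x\|M^t(x,\cdot)-\pi\|\le1/4\},\qquad \kappa(M)=\sup_{x,x'}\|M(x,\cdot)-M(x',\cdot)\|.$$
We have $\kappa(M^t)\le2^{-\lfloor t/t_{\mathrm{mix}}\rfloor}$, and $\|vM\|\le\kappa(M)\|v\|$ whenever the entries of $v$ sum to zero.

Let $\lambda_t$ be the norm of $M^t$ on the mean-zero functions of $\ell_2(\pi)$. The pseudo-spectral gap (Paulin, 2015) is $\gamma_{\mathsf{ps}}=\max_{t\ge1}(1-\lambda_t^2)/t$.

A *process* is the law of an infinite sequence in $\Omega$. We identify an ergodic kernel with its stationary process. For processes $\mathcal X$ and $\mathcal Y$, put
$$\bar d_n(\mathcal X,\mathcal Y)=\frac1n\min\mathbb E\operatorname{ham}(X_1^n,Y_1^n),\qquad \bar d=\limsup_{n\to\infty}\bar d_n .$$
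Here $\operatorname{ham}$ is the Hamming distance, and the minimum is over couplings of the first $n$ letters. The triangle inequality holds by gluing couplings. For stationary processes $n\bar d_n$ is superadditive, so $\bar d_n\le\bar d$.

Replacing $\operatorname{ham}$ by the edit distance $\operatorname{ed}$, which counts insertions, deletions and substitutions, defines $\bar e$. This is a version of the $\bar f$-distance of Feldman (1976).

The *doublet frequencies at lag $t$* and their complexity are
$$Q_t=\operatorname{diag}(\pi)M^t,\qquad \Lambda_t=\Big(\sum_{x,y}\sqrt{Q_t(x,y)}\Big)^2 .$$
In the finite case $\Lambda_t\le d^2$. Primed symbols refer to a second ergodic kernel $M'$, and $\Delta_t=\|Q_t-Q'_t\|$. Under any coupling of the two chains, $\Delta_t\le\mathbb P(X_s\ne X'_s)+\mathbb P(X_{s+t}\ne X'_{s+t})$. Averaging over $s$ gives
$$\Delta_t\le2\,\bar d(M,M').\tag{2.1}$$

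For a word $y$ of length $n$, extended periodically, let
$$\widehat Q_t[y](a,b)=\frac1n\sum_{s=1}^n\mathbf 1\{y_s=a,\ y_{s+t}=b\}.$$
Both marginals of this matrix equal the empirical distribution $\widehat\pi[y]$.

The sample $X=(X_1,\dots,X_m)$ is a stationary trajectory of $M$, and an estimator returns a process. An arbitrary initial distribution can be handled by dropping the first $t_{\mathrm{mix}}\lceil\log_2(1/\delta)\rceil$ observations. The law of the remaining sample is then within TV distance $\delta$ of the stationary one.

## 3 Main results

### 3.1 Estimation with respect to $\bar d$ for finite $\Omega$

**Theorem 3.1 (Upper bound).** *Let $M$ be ergodic on $d$ states, and let $\widehat M$ be the stationary chain with doublet matrix $\widehat Q_1[X]$. Then*
$$\mathbb E\,\bar d(\widehat M,M)\le\frac{5d}{\sqrt{\gamma_{\mathsf{ps}}\,m}} .$$

**Theorem 3.2 (Lower bound).** *Let $d\ge4$, $T\ge12$ and $m\ge1$. For every estimator $\widehat{\mathcal X}$ there is a reversible $d$-state chain $M$, with $t_{\mathrm{mix}}\le T$ and $\gamma_{\mathsf{ps}}\ge1/T$, such that*
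$$\mathbb E\,\bar d(\widehat{\mathcal X},M)\ge c\min\{1,\ d\sqrt{T/m}\}.$$

Thus the minimax sample complexity is of order $d^2/(\gamma_{\mathsf{ps}}\varepsilon^2)$. The counting estimator attains it without knowing $\gamma_{\mathsf{ps}}$.

### 3.2 Comparison of $\bar d$ with doublet frequencies

**Theorem 3.3 (Doublets control the process).**

*(i) Let $M$ and $M'$ be ergodic on a countable space. If $M$ has mixing time at most $T$ and $J=\lceil\log_2T\rceil$, then*
$$\frac12\sup_{t\ge1}\Delta_t\ \le\ \bar d(M,M')\ \le\ 10\sum_{j=0}^J\Delta_{2^j}.$$
*Without any assumption on the mixing time, the upper bound holds for every $J\ge0$ after adding $4\|Q_{2^J}-\pi\otimes\pi\|$.*

*(ii) For every $k\ge1$ there are reversible chains $M,M'$ on $2k$ states, with mixing times at most $2\cdot4^k$, such that*
$$\sup_{t\ge1}\Delta_t\le\frac1{2k}\qquad\text{and}\qquad\bar d(M,M')\ge\frac1{14}.$$

The worst-case ratio of $\bar d$ to $\sup_t\Delta_t$ is therefore of order exactly $\log T$. On $d$ states, repeated squaring approximates $\bar d$ within a factor $20(J+1)$ in $O(d^3(J+1))$ arithmetic operations.

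**Corollary 3.1 (Reduction to distribution estimation).** *Fix any class of ergodic kernels with $t_{\mathrm{mix}}\le T$, and any way of observing them. Let $\mathcal R$ be the minimax expected loss in $\bar d$, and let $\mathcal R_t$ be the minimax expected TV loss for $Q_t$. Then*
$$\frac14\sup_t\mathcal R_t\le\mathcal R\le20\sum_{j=0}^J\mathcal R_{2^j}.$$

**Remark 3.1.** Suppose the statistician may choose when to look at the chain. Observing $n$ sufficiently separated pairs at lag $t$ gives $\mathcal R_t\le d/\sqrt n$. Hence $O(d^2\log^3(2T)/\varepsilon^2)$ observations suffice to learn the whole process. Slow mixing then costs waiting time, but very little data.

### 3.3 Estimation for countable $\Omega$ and from corrupted data

We now observe an arbitrary word $Y\in\Omega^m$, which may depend on all of $X$. Write $\eta=\operatorname{ham}(X,Y)/m$. The estimators are given an upper bound $T$ on $t_{\mathrm{mix}}$, but are not given $\eta$.

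**Theorem 3.4 (Polynomial-time estimator).** *Let $J=\lceil\log_2T\rceil$. There is an estimator $\widehat{\mathcal X}$, depending only on the matrices $\widehat Q_{2^j}[Y]$ for $0\le j\le J$, such that*
$$\bar d(\widehat{\mathcal X},M)\le15(J+1)\,\eta+\xi .$$
*The random variable $\xi$ depends on the data only through $X$, and*
$$\mathbb E\,\xi\le10\sum_{j=0}^J\sqrt{\frac{2^j\Lambda_{2^j}}m}\le50\sqrt{\frac{T\max_{j\le J}\Lambda_{2^j}}m}.$$
*If $|\Omega|=d$, then $\xi\le c\sqrt{T(d^2+\ln(1/\delta))/m}$ with probability at least $1-\delta$.*

Building the estimator takes $O(m(J+1))$ counter updates. Sampling from it takes amortized time per letter that is linear in the number of distinct observed states.

**Remark 3.2.** For $\eta=0$, the sample size $T\max_j\Lambda_{2^j}/\varepsilon^2$ is minimax optimal by Theorem 3.2. It is the countable-state bound of Wolfer and Kontorovich (2021), with $\Lambda_1$ replaced by a maximum over lags. This replacement is necessary. The chains constructed for Theorem 3.2 have $\Lambda_1\le cd^2/T$ when $d\ge T$, so they require order $T^2\Lambda_1/\varepsilon^2$ observations.

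**Remark 3.3.** The data need not be Markov. Let $Y$ come from any stationary process $\mathcal Y$ on $d$ states. Coupling it optimally with a chain and using $\bar d_m\le\bar d$ gives
$$\mathbb E\,\bar d(\widehat{\mathcal X},\mathcal Y)\le16(J+1)\inf_{M:\,t_{\mathrm{mix}}\le T}\bar d(\mathcal Y,M)+50d\sqrt{T/m}.$$

**Remark 3.4.** The counting estimator has no such guarantee. Take the two-state chain that switches with probability $p\le1/4$, and flip each observation independently with probability $\eta\le1/2$. As $m\to\infty$, the lag-$t$ correlation of the fitted chain tends to $(1-2p)^t(1-2\eta)^{2t}$, while the true one is $(1-2p)^t$. By (2.1) with $t=\lfloor1/(4p)\rfloor$, the limiting error is at least $c\min\{1,\eta\,t_{\mathrm{mix}}\}$.

With unlimited computation, the factor in front of $\eta$ becomes a constant.

**Theorem 3.5 (Constant-factor robustness).** *Let $|\Omega|=d$ and $\varepsilon,\delta\in(0,1)$. If*
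$$m\ge c\,\frac T{\varepsilon^2}\Big(d^2\ln\frac{3T}\varepsilon+\ln\frac1\delta\Big),$$
*then some estimator returns a kernel $\widehat M$ satisfying $\bar d(\widehat M,M)\le2\eta+\varepsilon$ with probability at least $1-\delta$.*

We do not know whether error $O(\eta)+\varepsilon$ is attainable in polynomial time, or whether the factor $\ln(3T/\varepsilon)$ can be removed.

### 3.4 Results for the edit distance

Insertions and deletions can destroy statistics taken at a fixed lag, so we randomize the lag:
$$G_j=\sum_{t\ge1}2^{-j}(1-2^{-j})^{t-1}Q_t .$$
Let $\psi(u)=u\ln(e/u)$ on $[0,1]$, and $\psi(u)=1$ for $u>1$.

**Theorem 3.6 (Insertions and deletions).** *Let $M$ have mixing time at most $T$, and let $J=\lceil\log_2T\rceil+2$.*

*(i) For every ergodic $M'$,*
$$\frac12\sup_{j\ge0}\|G_j-G'_j\|\le\bar e(M,M')\le c\sum_{j=0}^J\psi(\|G_j-G'_j\|).$$

*(ii) Let $Y$ be any nonempty word, possibly depending on $X$, with $\mathbb E\operatorname{ed}(X,Y)\le\eta m$. There is an estimator, computable from $Y$ in polynomial time, such that*
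$$\mathbb E\,\bar e(\widehat{\mathcal X},M)\le c\,\psi(\eta)\ln(2T)+c\,\psi\Big(\sqrt{T\sup\nolimits_t\Lambda_t/m}\Big).$$

## 4 Overview of techniques

### 4.1 The counting estimator

We replace $\widehat M$ by $M$ one time step at a time. An error $v$ in one row then costs $\sum_b\|vM^b\|$, which can be of order $t_{\mathrm{mix}}\|v\|$. Sampling errors behave better, because the variances of the entries of $vM^b$ telescope in $b$. The Cauchy–Schwarz inequality then leaves only a factor $\gamma_{\mathsf{ps}}^{-1/2}$.

For the lower bound we slow down a dense chain. The trajectory then carries less information about its transitions, while the doublets at lags of order $T$ remain well separated.

### 4.2 Coupling from coarse to fine

A coupling that runs forward in time has $t_{\mathrm{mix}}$ opportunities to fail within each mixing time, and each failure can last $t_{\mathrm{mix}}$ steps. We instead couple the chains at multiples of $2^J$, and then fill in midpoints recursively.

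By the Markov property, a failure in an interval of length $2^j$ is confined to that interval. Such intervals occur once every $2^j$ steps, so each scale costs only its failure probability. That probability is controlled by the doublets at two consecutive scales.

The same recursion defines our estimator. Empirical doublets at different lags are not consistent with any single chain, and the discrepancies could accumulate across scales. A rejection step prevents this, by keeping the generated pair frequencies below the prescribed ones.

## 5 Related work

Finite-sample work on a single trajectory has mostly used one-step losses (Hao, Orlitsky and Pichapati, 2018; Wolfer and Kontorovich, 2021; Chan, Ding and Li, 2021). Bensimon, Kontorovich and Wolfer (2026) obtain mixing-free bounds for the Rényi divergence rate of order $1/2$. That loss does not control $\bar d$: it is small for any two sufficiently lazy chains, whatever their stationary distributions.

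Ornstein and Weiss (1990) established consistent estimation of B-processes in $\bar d$. Csiszár and Talata (2010) gave rates under continuity and non-nullness assumptions.

The closest precursor of Theorem 3.1 is the transportation inequality of Marton (1996). Combined with a likelihood bound, it leads to a sample size of $d^2t_{\mathrm{mix}}/\varepsilon^2$ up to logarithms. Theorem 3.1 replaces the mixing time by $1/\gamma_{\mathsf{ps}}$, which can be arbitrarily smaller, and has no logarithms. Our Lemma 6.1 is a form of Marton's coupling argument. The telescoping of variances follows an idea used in reinforcement learning by Azar, Munos and Kappen (2013).

O'Connor, McGoff and Nobel (2022) compute optimal transition couplings, whose cost bounds $\bar d$ from above. We know of no earlier polynomial-time approximation of $\bar d$ with a ratio subpolynomial in $t_{\mathrm{mix}}$. Comparing a fitted chain with data at several lags is known in molecular dynamics as the Chapman–Kolmogorov test (Prinz et al., 2011). For Markov data, Theorem 3.3 says what such a comparison certifies.

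Midpoint refinement goes back to Lévy's construction of Brownian motion and to the coupling of Komlós, Major and Tusnády (1975). Anari, Hu, Saberi and Schild (2021) use it to sample walks of a known chain. Theorem 3.6(i) is a stochastic analogue of the embedding of edit distance on permutations by Charikar and Krauthgamer (2006). Theorem 3.5 applies the minimum-distance method of Yatracos (1985) to Kantorovich potentials.

## 6 Proofs

### 6.1 Proof of Theorem 3.1

For a vector $v$ whose entries sum to zero, put $|v|_M=\sum_{b\ge0}\|vM^b\|$. The contraction bounds of Section 2 give
$$|v|_M\le2t_{\mathrm{mix}}\|v\|,\qquad\text{and}\qquad|v|_M\le2\|v\|\ \text{ if }\kappa(M)\le1/2.\tag{6.1}$$

**Lemma 6.1.** *Let $M$ be ergodic. Let $\mathcal Y$ be a Markov chain with marginal $\nu_s$ and transition kernel $K_s$ at time $s$. Then*
$$\bar d(\mathcal Y,M)\le\limsup_{n\to\infty}\frac1n\sum_{s<n}\sum_x\nu_s(x)\,|K_s(x,\cdot)-M(x,\cdot)|_M .$$

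**Proof.** We use the maximal coupling theorem (Goldstein, 1979). It states that two chains with kernel $M$ and initial laws $\alpha,\alpha'$ can be coupled so that, for every $b\ge0$, they differ after $b$ steps with probability $\|(\alpha-\alpha')M^b\|$.

Let $H_s$ be the process that follows $\mathcal Y$ up to time $s$ and uses $M$ afterwards. Couple $H_s$ and $H_{s+1}$ identically up to time $s$. Given the state $x$ at that time, their continuations are $M$-chains with initial laws $M(x,\cdot)$ and $K_s(x,\cdot)$. Hence
$$n\bar d_n(H_s,H_{s+1})\le\sum_x\nu_s(x)\,|K_s(x,\cdot)-M(x,\cdot)|_M .$$
By ergodicity, $n\bar d_n(M,H_1)\le\sum_{b<n}\|(\nu_1-\pi)M^b\|=o(n)$. Since $\bar d_n(H_n,\mathcal Y)=0$, the triangle inequality finishes the proof. $\square$

Let $\tau=\min\{t:\lambda_t\le1/2\}$. If $k$ attains the maximum defining $\gamma_{\mathsf{ps}}$, then $k\le1/\gamma_{\mathsf{ps}}$ and $\lambda_{ik}^2\le e^{-ik\gamma_{\mathsf{ps}}}$ for all $i$. Therefore $\tau\le(1+\ln4)/\gamma_{\mathsf{ps}}$. Since $3\sqrt{1+\ln4}<5$, it suffices to prove the bound $3d\sqrt{\tau/m}$. We may assume $m\ge\tau$.

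Extend the trajectory by one unobserved step $X_{m+1}$. Define $f^y_b=M^b(\cdot,y)-\pi(y)$. Then $f^y_{b+1}=Mf^y_b$, and
$$\|f^y_b\|_{2,\pi}\le2^{-\lfloor b/\tau\rfloor}\sqrt{\pi(y)}.\tag{6.2}$$
Set
$$Z_b(x,y)=\frac1m\sum_{s=1}^m\mathbf 1\{X_s=x\}\big(f^y_b(X_{s+1})-f^y_{b+1}(X_s)\big).$$
The estimator counts the pair $(X_m,X_1)$ in place of $(X_m,X_{m+1})$. Writing $\delta_x$ for a point mass, Lemma 6.1 therefore gives
$$\bar d(\widehat M,M)\le\frac12\sum_{b,x,y}|Z_b(x,y)|+\frac1m\,|\delta_{X_1}-\delta_{X_{m+1}}|_M.\tag{6.3}$$

The summands of $Z_b(x,y)$ are martingale differences. By stationarity,
$$\sum_x\mathbb E Z_b(x,y)^2=\frac1m\big(\|f^y_b\|_{2,\pi}^2-\|f^y_{b+1}\|_{2,\pi}^2\big).$$
This expression telescopes over $i\tau\le b<(i+1)\tau$. The Cauchy–Schwarz inequality and (6.2) give
$$\sum_{b=i\tau}^{(i+1)\tau-1}\sum_x\mathbb E|Z_b(x,y)|\le2^{-i}\sqrt{\frac{d\tau\,\pi(y)}m}.$$
Sum over $i\ge0$ and over $y$, using $\sum_y\sqrt{\pi(y)}\le\sqrt d$. The first term of (6.3) has expectation at most $d\sqrt{\tau/m}$.

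For the second term, (6.2) gives, for every $s$,
$$\mathbb E|\delta_{X_s}-\pi|_M=\frac12\sum_{b,y}\mathbb E|f^y_b(X_s)|\le\tau\sqrt d .$$
Its expectation is thus at most $2\tau\sqrt d/m\le2d\sqrt{\tau/m}$. $\square$

### 6.2 Proof of Theorem 3.3(i) and Corollary 3.1

**The refinement process.** Let $K_0,\dots,K_J$ be kernels with a common invariant distribution $\nu$. Define
$$F_j=\operatorname{diag}(\nu)K_j,\qquad B_j(a,z,b)=\nu(a)K_j(a,z)K_j(z,b),\qquad A_j(a,b)=\sum_zB_j(a,z,b).$$
Generate a sequence as follows.

1. Draw a stationary trajectory of $(K_J,\nu)$. Call each pair of consecutive states a *link of level $J$*.
2. For $j=J-1,\dots,0$, treat each link $(a,b)$ of level $j+1$ independently. For each $z$, with probability
$$\frac{B_j(a,z,b)}{\max\{A_j(a,b),F_{j+1}(a,b)\}}$$
replace it by the two links $(a,z),(z,b)$ of level $j$. With the remaining probability, *reject* it and replace it by a filler of $2^{j+1}$ copies of $a$.
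3. Output, in order, the fillers and the first letters of the links of level $0$.

Each link of level $j$ produces $2^j$ letters.

Suppose $\nu=\pi$ and $K_j=P_j$, where $P_j=M^{2^j}$. Then $A_j=F_{j+1}$, so nothing is rejected. Each midpoint is drawn from its conditional law given the two endpoints. By the Markov property, the output is the stationary chain $M$.

**Lemma 6.2.** *Let $\mathcal Y$ be the refinement process of $(\nu;K_0,\dots,K_J)$, and let $M$ be ergodic. Put $e_j=\|F_j-\operatorname{diag}(\nu)P_j\|$. Then*
$$\bar d(\mathcal Y,M)\le2\,\bar d\big((K_J,\nu),P_J\big)+\sum_{j=0}^{J-1}(4e_j+e_{j+1}).\tag{6.4}$$
*If $\kappa(P_J)\le1/2$, then $\bar d(\mathcal Y,M)\le5\sum_{j=0}^Je_j$.*

**Proof.** Consider the first $n$ links of level $J$ and their descendants.

*Frequencies of links.* Let $C_j(a,b)$ be the expected number of links $(a,b)$ of level $j$ in the construction of $\mathcal Y$. We claim that, entrywise,
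$$C_j\le n2^{J-j}F_j.\tag{6.5}$$
For $j=J$ this is an equality. Assume it for $j+1$. By step 2, the expected number of replacements using the word $(a,z,b)$ is at most $n2^{J-j-1}B_j(a,z,b)$. Since $\nu$ is invariant, each of the two consecutive pairs in a word drawn from $B_j$ has law $F_j$. This proves (6.5) for $j$.

*The coupling.* Generate $M$ by its own refinement process. Couple the first $n+1$ states of the two top-level trajectories optimally. Call a link of level $J$ *shared* if both its endpoints agree in the two trajectories. A disagreement affects at most two links, so the expected number of unshared links at this level is at most
$$2n\,\bar d\big((K_J,\nu),P_J\big)+o(n).\tag{6.6}$$

Now proceed level by level. For each shared link, independently, couple its two replacements maximally. If they are the same word, declare the resulting links shared. Otherwise, including in case of rejection, say that the link *fails*. Refine all unshared links independently. Conditionally on everything generated so far, each process follows its own rule, so this is a valid coupling.

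*Frequency of failures.* Define
$$B_j^\circ(a,z,b)=\nu(a)P_j(a,z)P_j(z,b),\qquad A_j^\circ=\operatorname{diag}(\nu)P_{j+1}.$$
Then $A_j^\circ$ is the endpoint marginal of $B_j^\circ$. Couple $B_j$ and $B_j^\circ$ one step at a time. Every letter under $B_j$ has law $\nu$, so each step creates the first disagreement with probability at most $e_j$. Thus
$$\|A_j-A_j^\circ\|\le\|B_j-B_j^\circ\|\le2e_j,\qquad\|F_{j+1}-A_j^\circ\|=e_{j+1}.\tag{6.7}$$

Let $H=\max\{A_j,F_{j+1},A_j^\circ\}$, entrywise, and let $O(a,b)=\sum_z\min\{B_j,B_j^\circ\}(a,z,b)$. We have
$$H\le A_j^\circ+(A_j-A_j^\circ)_++(F_{j+1}-A_j^\circ)_+ ,$$
so (6.7) yields
$$\sum_{a,b}H(a,b)\le1+2e_j+e_{j+1},\qquad\sum_{a,b}O(a,b)\ge1-2e_j .$$

A shared link $(a,b)$ of level $j+1$ has $\nu(a)>0$ and $P_{j+1}(a,b)>0$. The chain $M$ chooses its midpoint with probabilities $B_j^\circ(a,z,b)/A_j^\circ(a,b)$. The denominators in both replacement rules are at most $H(a,b)$. Hence the link fails with probability at most $1-O(a,b)/H(a,b)$.

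By (6.5) and $F_{j+1}\le H$, the expected number of failures at level $j+1$ is at most
$$n2^{J-j-1}\sum_{a,b}\big(H(a,b)-O(a,b)\big)\le n2^{J-j-1}(4e_j+e_{j+1}).\tag{6.8}$$

*Conclusion.* The two outputs can differ only at letters produced by an unshared top-level link or by a failed link. Multiply (6.6) by $2^J$ and (6.8) by $2^{j+1}$, add over the levels, and divide by $n2^J$. Letting $n\to\infty$ gives (6.4). Lengths that are not multiples of $2^J$ do not affect the limit.

If $\kappa(P_J)\le1/2$, Lemma 6.1 and (6.1) give $\bar d((K_J,\nu),P_J)\le2e_J$. The second claim follows. $\square$

**Proof of Theorem 3.3(i).** The lower bound is (2.1). For the upper bound take $\nu=\pi'$ and $K_j=(M')^{2^j}$, so that $\mathcal Y=M'$. Passing to marginals shows that $\|\pi-\pi'\|\le\Delta_t$ for every $t$. Hence
$$e_j\le\Delta_{2^j}+\|\pi-\pi'\|\le2\Delta_{2^j}.$$
If $2^J\ge t_{\mathrm{mix}}$, then $\kappa(P_J)\le1/2$, and Lemma 6.2 gives the claim.

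For general $J$, let $\beta=\|Q_{2^J}-\pi\otimes\pi\|$, and let $\Pi$ be the kernel whose rows all equal $\pi$. Since $|v|_\Pi=\|v\|$, Lemma 6.1 gives
$$\bar d(P_J,\Pi)\le\beta,\qquad\bar d(K_J,\Pi)\le\|Q'_{2^J}-\pi'\otimes\pi\|\le2\Delta_{2^J}+\beta .$$
Insert the sum of these two bounds into (6.4). $\square$

**Proof of Corollary 3.1.** Given an estimator in $\bar d$, replace its output by a nearest kernel in the class. This at most doubles the loss, and (2.1) then gives $\mathcal R_t\le4\mathcal R$.

Conversely, given estimators $\widetilde Q_{2^j}$, choose $M'$ in the class to minimize $\sum_j\|Q'_{2^j}-\widetilde Q_{2^j}\|$. Then $\sum_j\Delta_{2^j}\le2\sum_j\|Q_{2^j}-\widetilde Q_{2^j}\|$, and Theorem 3.3(i) applies. Approximate minimizers suffice in both steps. $\square$

### 6.3 Proof of Theorem 3.4

Let $\widehat{\mathcal X}$ be the refinement process with $\nu=\widehat\pi[Y]$ and $F_j=\widehat Q_{2^j}[Y]$. Rows of $K_j$ outside the support of $\nu$ are never used. Put
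$$\xi_t=\big\|\widehat Q_t[X]-\operatorname{diag}(\widehat\pi[X])M^t\big\| .$$
Changing one letter alters at most two of the pairs counted by $\widehat Q_t$, and one of the letters counted by $\widehat\pi$. Hence $e_j\le3\eta+\xi_{2^j}$. Lemma 6.2 gives the stated inequality with $\xi=5\sum_{j=0}^J\xi_{2^j}$.

**Bounding $\xi$ in expectation.** Continue the trajectory beyond time $m$, and set
$$U_s(x,y)=\mathbf 1\{X_s=x\}\big(\mathbf 1\{X_{s+t}=y\}-M^t(x,y)\big).$$
At most $\min\{t,m\}$ of the pairs in $\widehat Q_t[X]$ wrap around. Therefore
$$\xi_t\le\sqrt{t/m}+\Big\|\frac1m\sum_{s=1}^mU_s\Big\|.\tag{6.9}$$
The variables $U_s(x,y)$ are centered and have second moment at most $Q_t(x,y)$. They are uncorrelated when their indices differ by at least $t$. Their average thus has second moment at most $2tQ_t(x,y)/m$. Since $\Lambda_t\ge1$,
$$\mathbb E\,\xi_t\le2\sqrt{t\Lambda_t/m}.\tag{6.10}$$
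Both bounds on $\mathbb E\,\xi$ follow, because $\sum_{j\le J}2^{j/2}\le5\sqrt T$.

**Bounding $\xi$ in probability.** The last norm in (6.9) equals $\max_{E\subseteq\Omega^2}\frac1m\sum_sU_s(E)$, where $U_s(E)=\sum_{(x,y)\in E}U_s(x,y)$.

Fix $E$. Along each residue class of $s$ modulo $t$, the variables $U_s(E)$ are martingale differences with conditional range at most one. Hölder's inequality across the $t$ classes and Hoeffding's lemma give
$$\mathbb E\exp\Big(\theta\sum_sU_s(E)\Big)\le\exp(\theta^2tm/8).$$
So the norm exceeds $u$ with probability at most $2^{d^2}e^{-2mu^2/t}$.

Allot failure probability $\delta2^{j-J-1}$ to the lag $2^j$. With probability at least $1-\delta$,
$$\xi\le c\sum_{j=0}^J\sqrt{\frac{2^j\big(d^2+\ln(1/\delta)+J-j\big)}m}\le c\sqrt{\frac{T\big(d^2+\ln(1/\delta)\big)}m}.\qquad\square$$

### 6.4 Proof of Theorem 3.5

Let $\alpha=\varepsilon/6$. Among the ergodic kernels with $t_{\mathrm{mix}}\le T$, choose a maximal $(\alpha/T)$-separated set $\mathcal N$ for the operator infinity norm. A volume comparison gives $|\mathcal N|\le(3T/\alpha)^{d^2}$. By Lemma 6.1 and (6.1), some $M_0\in\mathcal N$ satisfies $\bar d(M_0,M)\le\alpha$.

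For $M_1,M_2\in\mathcal N$ we have
$$\bar d(M_1,M_2)\le\bar d_m(M_1,M_2)+4T/m.\tag{6.11}$$
Indeed, concatenate independent stationary $m$-blocks of $M_i$. The result is a Markov chain whose kernel differs from $M_i$ only once every $m$ steps. By Lemma 6.1 it is within $2T/m$ of $M_i$. Coupling the two concatenated processes block by block proves (6.11).

By Kantorovich duality, for each pair $M_1,M_2\in\mathcal N$ there is a function $\phi:\Omega^m\to\mathbb R$, $1$-Lipschitz for $\operatorname{ham}/m$, such that
$$\mathbb E_{M_1}\phi-\mathbb E_{M_2}\phi=\bar d_m(M_1,M_2).$$
Let $\Phi$ be the set of these functions, so that $|\Phi|\le|\mathcal N|^2$. Let $\widehat M$ minimize, over $M'\in\mathcal N$, the quantity
$$D(M')=\max_{\phi\in\Phi}|\phi(Y)-\mathbb E_{M'}\phi| .$$

The bounded differences inequality for Markov chains (Paulin, 2015, Corollary 2.10) states that every such $\phi$ satisfies
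$$\mathbb P\big(|\phi(X)-\mathbb E_M\phi|>\alpha\big)\le2e^{-cm\alpha^2/T}.$$
For the stated $m$, with probability at least $1-\delta$ no function in $\Phi$ deviates by more than $\alpha$.

On this event, $\bar d_m(M_0,M)\le\alpha$ gives $D(\widehat M)\le D(M_0)\le\eta+2\alpha$. Therefore $\bar d_m(\widehat M,M_0)\le2\eta+4\alpha$. By (6.11),
$$\bar d(\widehat M,M)\le2\eta+5\alpha+4T/m\le2\eta+\varepsilon.\qquad\square$$

### 6.5 Proof of Theorem 3.6

Let $L_j$ be geometric on $\{1,2,\dots\}$ with mean $2^j$. In this subsection we redefine $P_j=\mathbb EM^{L_j}$. Then
$$P_0=M,\qquad P_{j+1}=\sum_{i\ge1}2^{-i}P_j^i,\qquad G_j=\operatorname{diag}(\pi)P_j .$$
Moreover $\kappa(P_J)\le2^{-J}\sum_{t\ge1}\kappa(M^t)\le2T/2^J\le1/2$. For a word $y$, write $\widehat G_j[y]=\sum_t\mathbb P(L_j=t)\,\widehat Q_t[y]$.

**Lemma 6.3.** *One edit operation on $y$ changes $|y|\,\widehat G_j[y]$ by at most $2$ in TV norm.*

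**Proof.** For a substitution this holds at each fixed lag.

Now delete the letter at position $i$ from a word of length $n\ge2$. In the periodic extension, this deletes all positions congruent to $i$ modulo $n$. Mark each position independently with probability $2^{-j}$. The matrix $n\widehat G_j[y]$ is the expected count of the pairs formed by the letter at a position $s\le n$ and the letter at the next marked position.

The deletion removes the pair starting at $i$. It changes another pair only if the next marked position is congruent to $i$. Since $\sum_{s=1}^n\mathbb P(s+L_j\equiv i)=1$, the total change is at most $3/2$. Insertions are the reverse operation, and the case $n=1$ is trivial. $\square$

For a stationary trajectory, $\|\mathbb E\widehat G_j[X_1^n]-G_j\|\le2^j/n$. Applying Lemma 6.3 under an optimal coupling, and letting $n\to\infty$, proves the lower bound in (i).

**Refinement with a random number of children.** Modify Section 6.2 by letting $B_j$ be the law on words $w=(w_0,\dots,w_i)$, $i\ge1$, given by
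$$B_j(w)=2^{-i}\nu(w_0)\prod_{l=1}^iK_j(w_{l-1},w_l).$$
Let $A_j$ be its endpoint marginal. A link $(a,b)$ of level $j+1$ is replaced by the consecutive pairs of a word $w$ from $a$ to $b$, with probability $B_j(w)/\max\{A_j,F_{j+1}\}(a,b)$. Rejections and fillers are as before. Define $B_j^\circ$, $A_j^\circ$ and $e_j$ using the new $P_j$.

When $\nu=\pi$ and $K_j=P_j$, the output is again $M$. To see this, start from a trajectory of $M$, and obtain level $j+1$ by cutting level $j$ into pieces of independent geometric lengths with mean $2$. Reading this construction from the top down gives the rule above. It also shows that, unconditionally on the states, the numbers of children are independent geometric variables with mean $2$.

**Lemma 6.4.** *The modified refinement process satisfies $\bar e(\mathcal Y,M)\le c\sum_{j=0}^J\psi(e_j)$.*

**Proof.** Use the coupling of Lemma 6.2. A word drawn from $B_j$ has expected pair counts $2F_j$, because its number of steps has mean $2$. For the same reason, $\|B_j-B_j^\circ\|\le2e_j$. These are the only properties of $B_j$ used in (6.5)–(6.8), so those bounds remain valid. The bound (6.6) is at most $4ne_J+o(n)$.

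Let $U$ and $V$ be the words produced by the first $n$ top-level links of $M$ and $\mathcal Y$, respectively. Put $\ell=n2^J$, so that $\mathbb E|U|=\ell$. The shared links of level $0$ give a common subsequence of $U$ and $V$. Denote its length by $S$.

The construction of $U$ has $\ell2^{-j}$ links of level $j$ on average. Given their number, each produces a number of letters distributed as $L_j$. Consider any random set of these links with expected size at most $u\ell2^{-j}$, where $0<u\le1$. With $r=\lceil2^j\ln(1/u)\rceil$, the expected number of letters that it produces is at most
$$\ell2^{-j}\big(ru+\mathbb E(L_j-r)_+\big)\le\ell u\big(\ln(1/u)+2\big)\le2\ell\,\psi(u).$$
The final bound is trivial for $u=0$ and for $u>1$. Apply it to the unshared top-level links and to the failures at each level. Since $\psi$ is continuous, nondecreasing and subadditive,
$$\mathbb E(|U|-S)\le c\,\ell\sum_j\psi(e_j)+o(\ell).$$

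By (6.5), the word $V$ has at most $\ell$ non-filler letters on average. By (6.5) and (6.7), the expected total length of its fillers is at most
$$\ell\sum_{j<J}\|F_{j+1}-A_j\|\le3\ell\sum_je_j .$$
Consequently
$$\mathbb E\operatorname{ed}(U,V)\le\mathbb E(|U|+|V|-2S)\le c\,\ell\sum_j\psi(e_j)+o(\ell).$$

The prefixes of length $\ell$ of the two outputs are within edit distance $2\operatorname{ed}(U,V)+2\,\big||U|-\ell\big|$. The last term has expectation $o(\ell)$, because $|U|$ is a sum of $n$ independent copies of $L_J$. $\square$

For the upper bound in (i), take $\nu=\pi'$ and $K_j=P'_j$. Then $\mathcal Y=M'$ and $e_j\le2\|G_j-G'_j\|$.

For (ii), take $\nu=\widehat\pi[Y]$ and $F_j=\widehat G_j[Y]$. These matrices are obtained by summing geometric series, and $A_j=\operatorname{diag}(\nu)K_j(2I-K_j)^{-1}$. All of them can be computed in polynomial time on the observed states.

Lemma 6.3 and normalization give $\|\widehat G_j[Y]-\widehat G_j[X]\|\le4\operatorname{ed}(X,Y)/m$. The same bound holds for the marginals. Average (6.10) over $t=L_j$ and use Jensen's inequality to get
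$$\mathbb E\,e_j\le8\eta+6\cdot2^{(j-J)/2}u,\qquad\text{where }u=\sqrt{T\sup\nolimits_t\Lambda_t/m}.$$
We may assume $u\le1$. Now apply Lemma 6.4 and the concavity of $\psi$. The inequality $\psi(ab)\le\psi(a)\psi(b)$ for $a,b\le1$, together with $\sum_{i\ge0}\psi(2^{-i/2})<\infty$, completes the proof. $\square$

### 6.6 Proof of Theorem 3.2

Set
$$k=\lfloor d/4\rfloor,\qquad t=\lfloor T/12\rfloor,\qquad p=\frac1{4t},\qquad\theta=\min\Big\{\frac12,\ \frac d8\sqrt{\frac tm}\Big\}.$$
Let $u_a=\delta_{2a-1}-\delta_{2a}$, viewed as a row vector. For $\sigma\in\{\pm1\}^{k\times k}$ define
$$R_\sigma=\frac1d\Big(\mathbf 1^{\top}\mathbf 1+\theta\sum_{a,b\le k}\sigma_{ab}\big(u_a^\top u_{k+b}+u_{k+b}^\top u_a\big)\Big),\qquad M_\sigma=(1-p)I+pR_\sigma .$$
The matrix $R_\sigma$ is symmetric and stochastic, with entries at least $1/(2d)$. Hence $M_\sigma$ is reversible with uniform stationary distribution, and both $\kappa(M_\sigma)$ and $\lambda_1$ are at most $1-p/2$. It follows that $t_{\mathrm{mix}}\le12t\le T$ and $\gamma_{\mathsf{ps}}\ge p/2\ge1/T$.

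Also $\sqrt{\Lambda_1}\le\sqrt d+d\sqrt p$, which is the bound used in Remark 3.2.

**Separation.** Write $M_\sigma^t=\sum_iw_iR_\sigma^i$, where $w$ is the $\operatorname{Binomial}(t,p)$ distribution. Then
$$w_1\ge\frac3{16},\qquad\sum_{i\ge2}iw_i=\frac14-w_1\le\frac1{16}.$$
Multiplying by a doubly stochastic matrix on either side does not increase $\|\cdot\|$. Hence $\|R_\sigma^i-R_{\sigma'}^i\|\le i\|R_\sigma-R_{\sigma'}\|$. Each coordinate of $\sigma$ controls eight entries, so
$$\|M_\sigma^t-M_{\sigma'}^t\|\ge\frac18\|R_\sigma-R_{\sigma'}\|=\frac\theta d\operatorname{ham}(\sigma,\sigma').$$
By (2.1),
$$\bar d(M_\sigma,M_{\sigma'})\ge\frac{\theta}{2d^2}\operatorname{ham}(\sigma,\sigma').\tag{6.12}$$

**Information.** Suppose $\sigma$ and $\sigma'$ differ in one coordinate. Use the chain rule, convexity, and the bound of KL divergence by $\chi^2$ divergence. The KL divergence between the two laws of $X$ is at most
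$$\frac{mp}d\cdot8\cdot\frac{(2\theta/d)^2}{1/(2d)}=\frac{16m\theta^2}{td^2}\le\frac14 .$$
By Pinsker's inequality, their TV distance is at most $1/2$.

Under the uniform prior on $\sigma$, any estimate $\widehat\sigma$ therefore errs in each coordinate with probability at least $1/4$. Choose $\widehat\sigma$ to minimize $\bar d(\widehat{\mathcal X},M_{\widehat\sigma})$. The triangle inequality and (6.12) give
$$\mathbb E\,\bar d(\widehat{\mathcal X},M_\sigma)\ge\frac12\,\mathbb E\,\bar d(M_{\widehat\sigma},M_\sigma)\ge\frac{\theta k^2}{16d^2}\ge c\min\{1,\ d\sqrt{T/m}\}.\qquad\square$$

### 6.7 Proof of Theorem 3.3(ii)

Let $\Omega=\{1,\dots,k\}\times\{\pm\}$, and call $\{i\}\times\{\pm\}$ block $i$. At each step, with probability $r=4^{-k}$, the chain jumps to a uniformly random state. Otherwise it stays in its current block $i$. In that case it redraws its sign uniformly with probability $4^{-i}$ under $M$, and with probability $4^{1-i}$ under $M'$.

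Both kernels are symmetric and have mixing time at most $2\cdot4^k$.

Put $a_i(t)=(1-4^{-i})^t$ for $0\le i\le k$. The matrix $Q_t-Q'_t$ vanishes between distinct blocks. Its four entries within block $i$ are
$$\pm\frac{(1-r)^t}{4k}\big(a_i(t)-a_{i-1}(t)\big),$$
with the positive sign on the diagonal. The sum over $i$ telescopes, so $\Delta_t\le1/(2k)$ for every $t$.

Now let $t_i=4^{i-1}$, and let $E_i$ be the set of pairs $(x,x)$ with $x$ in block $i$. We have
$$a_i(t_i)\ge\frac34,\qquad a_{i-1}(t_i)\le\frac1e,\qquad(1-r)^{t_i}\ge\frac34 .$$
Therefore
$$Q_{t_i}(E_i)-Q'_{t_i}(E_i)\ge\frac3{8k}\Big(\frac34-\frac1e\Big)\ge\frac1{7k}.$$

Take any coupling of two trajectories of length $n>4^k$. Let $D_{s,i}$ indicate that $X_s$ lies in block $i$ and $X_s\ne X'_s$. Then
$$\mathbf 1\{(X_s,X_{s+t_i})\in E_i\}-\mathbf 1\{(X'_s,X'_{s+t_i})\in E_i\}\le D_{s,i}+D_{s+t_i,i}.$$
Take expectations, and sum over $i\le k$ and $s\le n-4^k$. Each disagreement belongs to exactly one block, so
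$$\frac{n-4^k}7\le2\,\mathbb E\operatorname{ham}\big(X_1^n,(X')_1^n\big).$$
Letting $n\to\infty$ gives $\bar d(M,M')\ge1/14$. $\square$

## References

N. Anari, N. Hu, A. Saberi and A. Schild. Sampling arborescences in parallel. *ITCS*, 2021.

M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

E. Bensimon, A. Kontorovich and G. Wolfer. Mixing-agnostic estimation of Markov chains. arXiv:2612.27428, 2026.

S. O. Chan, Q. Ding and S. H. Li. Learning and testing irreducible Markov chains via the $k$-cover time. *ALT*, 2021.

M. Charikar and R. Krauthgamer. Embedding the Ulam metric into $\ell_1$. *Theory of Computing*, 2, 2006.

I. Csiszár and Z. Talata. On rate of convergence of statistical estimation of stationary ergodic processes. *IEEE Transactions on Information Theory*, 56, 2010.

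M. H. Ellis. The $\bar d$-distance between two Markov processes cannot always be attained by a Markov joining. *Israel Journal of Mathematics*, 24, 1976.

J. Feldman. New $K$-automorphisms and a problem of Kakutani. *Israel Journal of Mathematics*, 24, 1976.

S. Goldstein. Maximal coupling. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 46, 1979.

Y. Hao, A. Orlitsky and V. Pichapati. On learning Markov chains. *NeurIPS*, 2018.

J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32, 1975.

K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability*, 24, 1996.

K. O'Connor, K. McGoff and A. B. Nobel. Optimal transport for stationary Markov chains via policy iteration. *Journal of Machine Learning Research*, 23, 2022.

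D. S. Ornstein. An application of ergodic theory to probability theory. *Annals of Probability*, 1, 1973.

D. S. Ornstein and B. Weiss. How sampling reveals a process. *Annals of Probability*, 18, 1990.

D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20, 2015.

J.-H. Prinz et al. Markov models of molecular kinetics: generation and validation. *Journal of Chemical Physics*, 134, 2011.

G. Wolfer and A. Kontorovich. Statistical estimation of ergodic Markov chain kernel over discrete state space. *Bernoulli*, 27, 2021. arXiv:1809.05014.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.
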